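# The maximal gain from local bandwidths in deconvolution kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask by what factor a local bandwidth can reduce the asymptotic integrated risk of the deconvolution kernel density estimator, compared with the best global bandwidth. We use suitable band-limited kernels of order $k$, and symmetric errors whose characteristic function $\phi_U$ is positive and log-concave as a function of $\log t$. When accidental cancellation of the bias is discounted, the supremum of this factor over bounded densities with localised irregularities is exactly $e^{k\kappa}$, where $\kappa=\lim_{t\to\infty}(\log t)^2/\{-2\log\phi_U(t)\}$ is assumed to exist. The factor is infinite for Laplace errors and for some infinitely smooth errors, and it is one for normal errors. It equals $e^{k\tau^2}$ for normal errors with a lognormal standard deviation of log-variance $\tau^2$. A data-driven bandwidth comes arbitrarily close to it. Under a further bound on $\phi_U'$, the same threshold decides whether any estimator can beat the rate of a global bandwidth over densities of bounded variation.

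**Keywords:** errors-in-variables; heteroscedastic errors; local bandwidth; minimax rate; oracle inequality; spatial adaptation.

## 1 Introduction

The deconvolution kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990) recovers a density from data contaminated by additive errors. Achilleos and Delaigle (2012) proposed letting its bandwidth vary with the location, on the grounds that any improvement is especially welcome in so hard a problem. Their simulations show clear gains for both Laplace and normal errors. This raises a question which does not seem to have been asked: for a given error distribution, how large can the gain be?

Without errors, the gain is a constant for smooth densities (Terrell and Scott, 1992), and it is unbounded for densities with isolated singularities (van Eeden, 1985; Duval and Schmisser, 2024). With errors, the closest results concern the two classical regimes. For ordinary smooth errors, spatially adaptive methods have better rates than linear ones over inhomogeneous Besov balls (Fan and Koo, 2002; Lepski and Willer, 2019). For supersmooth blurring in a periodic white noise model, linear estimators are already rate optimal (Pensky and Sapatinas, 2009). Pointwise selection rules and their rates have been studied by Goldenshluger (1999) and Comte and Lacour (2013), among others. This literature does not say where the advantage of localisation disappears, nor how large it can be when it is bounded.

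We answer both questions for a class of symmetric errors which includes the usual normal scale mixtures. The boundary lies well inside the gap between the two regimes, at characteristic functions decaying like $\exp\{-c(\log t)^2\}$. Errors on this boundary arise naturally: they include normal errors whose unobserved standard deviation is lognormal. There the maximal gain is finite and exceeds one, and we compute it exactly.

Section 2 introduces the model and our measure of gain. Section 3 contains the main results, section 4 applies them to specific errors, and section 5 concludes. The proofs are collected in the appendix.

## 2 Model and estimators

We observe an i.i.d. sample $W_1,\ldots,W_n$ from $W=X+U$, where $X$ has unknown density $f$ and is independent of $U$, which has known density $f_U$. Let $\phi_X$, $\phi_U$ and $\phi_K$ be the Fourier transforms of $f$, $f_U$ and a kernel $K$. For $0<h\le1$ the estimator is
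$$\hat f(x;h)=\frac1n\sum_{j=1}^nL_h(x-W_j),\qquad L_h(y)=\frac1{2\pi}\int e^{-ity}\frac{\phi_K(ht)}{\phi_U(t)}\,dt .$$
Its bias is $b(x,h)=K_h*f(x)-f(x)$, where $K_h=h^{-1}K(\cdot/h)$, and we write $v(x,h)$ for its variance. We fix a compact interval $I$. For a possibly random bandwidth function $h(\cdot)$, put
$$\mathrm{MISE}\{h(\cdot)\}=\int_I E\big[\hat f\{x;h(x)\}-f(x)\big]^2\,dx .$$
The following conditions are in force throughout.

**Condition A:**

(A1) $f_U$ is symmetric, bounded and positive; $\phi_U$ is positive, and continuously differentiable on $(0,\infty)$;

(A2) $\beta(t)=-t\phi_U'(t)/\phi_U(t)$ is nonnegative and nondecreasing on $(0,\infty)$, and $\kappa=\lim_{t\to\infty}\log t/\beta(t)$ exists in $[0,\infty]$;

(A3) $K$ is a symmetric kernel of order $k\ge2$ with $|K(u)|\le C(1+|u|)^{-k-2}$; $\phi_K$ is positive on $(-1,1)$ and zero elsewhere; both $\phi_K(t)$ and $\{1-\phi_K(t)\}/t^k$ are nonincreasing on $(0,\infty)$.

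The function $\beta$ is the degree of ill-posedness at frequency $t$. It is monotone exactly when $\Psi(u)=-\log\phi_U(e^u)$ is convex. By convexity, $\kappa$ can equivalently be defined as $\lim u^2/\{2\Psi(u)\}$. We call the errors *steep* if $\beta(t)/\log\log t\to\infty$, which is always the case when $\kappa<\infty$. Condition (A3) holds for $\phi_K(t)=(1-t^k)_+^{k+1}$ with $k$ even. For $k=2$ this is the kernel used by Achilleos and Delaigle (2012).

Let $\mathcal F$ be the set of bounded densities $f=f_1+f_2$, where $f_1$ vanishes outside a compact subset of the interior of $I$ and $f_2$ is in the Sobolev space $H^k(\mathbb R)$. We exclude densities which reduce on $I$ to a polynomial of degree less than $k$. No smoothness is required of $f_1$.

The usual asymptotic bias $h^k\mu_{K,k}f^{(k)}(x)/k!$, where $\mu_{K,k}=\int u^kK(u)\,du$, is monotone in $h$ but requires a smooth $f$. As in Lepski et al. (1997) and Lepski and Willer (2019), we replace it by the envelope $\bar b(x,h)=\sup_{g\le h}|b(x,g)|$. With $M(x,h)=\bar b^2(x,h)+v(x,h)$, define
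$$R_G=\inf_{0<h\le1}\mathrm{MISE}(h),\qquad R_L=\int_I\inf_{0<h\le1}M(x,h)\,dx,\qquad G_n(f)=R_G/R_L .$$
We call $G_n(f)$ the gain from a local bandwidth.

**Remark 1.** *The envelope discounts the bias annihilating bandwidths of Hazelton (1998), and some such device is necessary. Take a smooth density whose bias at an interior point $x_0$ changes sign as $h$ varies, and give it a small jump at $x_0$. Near $x_0$ the bias then vanishes at a bandwidth bounded away from zero, so an oracle estimates the jump with squared error $O(1/n)$, even under normal errors. Proposition 1 and Theorem 3 below give upper bounds on the gain which do not involve the envelope.*

## 3 Gain from a local bandwidth

### 3.1 Critical bandwidths

Put $V(h)=\{nh\,\phi_U^2(1/h)\}^{-1}$ and $Q(h)=(\log n)^7V(h)$. Both are strictly decreasing. For $p\ge0$, define $h_{n,p}$ and $\tilde h_n$ by
$$V(h_{n,p})=h_{n,p}^{\,p},\qquad Q(\tilde h_n)=1 .$$
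These bandwidths tend to zero, and $1/n\le h_{n,0}\le\tilde h_n$ for $n\ge3$.

**Lemma 1.** *Let $f$ be bounded. Then $v(x,h)\le\|f_U\|_\infty V(h)$. For each $\lambda>1$ there are $c,h_0>0$, not depending on $n$, such that $v(x,h)\ge cV(\lambda h)$ for all $x\in I$ and $h\le h_0$.*

**Lemma 2.** *Let $p\ge0$.*

*(a) $h_{n,p+1}/h_{n,p}\to e^{\kappa/2}$ and $h_{n,1}/\tilde h_n\to e^{\kappa/2}$.*

*(b) If the errors are steep and $\lambda>1$, then $Q(\lambda h)/V(h)\to0$ uniformly in $h\le h_{n,p}$. In particular, $\tilde h_n\sim h_{n,0}$.*

These lemmas explain the role of $\kappa$. A local bandwidth can accept a large variance on a set of length about $h$, so it can afford a variance $1/h$ times larger than a global bandwidth can. Lemma 2(a) says that this allowance reduces the bandwidth by the factor $e^{\kappa/2}$.

### 3.2 The maximal gain

For $0\le\alpha<k-1/2$, let $\mathcal S_\alpha$ consist of the densities in $\mathcal F$ of the form
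$$f(x)=\sum_{j=1}^mc_j(x-x_j)_+^{\alpha_j}+q(x).$$
Here the $x_j$ are interior points of $I$, the pairs $(x_j,\alpha_j)$ are distinct, $c_j\ne0$, $\alpha_j<k$, $\min_j\alpha_j=\alpha$, and $q^{(k-1)}$ is Lipschitz. Thus $\alpha=0$ corresponds to jumps and $\alpha=1$ to kinks. Multiplying $(x-x_1)_+^\alpha$ by a smooth cutoff and normalising shows that $\mathcal S_\alpha$ is not empty.

**Theorem 1.** *Under Condition A,*
$$\sup_{f\in\mathcal F}\ \limsup_{n\to\infty}G_n(f)=e^{k\kappa}.$$
*If $\kappa=\infty$, then $G_n(f)\to\infty$ for every $f\in\mathcal S_0$ of finite total variation.*

The answer depends on the kernel only through its order, and it does not depend on the scale of the errors.

Achilleos and Delaigle (2012) cap their local bandwidths at a multiple of the global one, and then smooth them in $x$. For non-random bandwidths of this type, the same ceiling applies to the exact MISE.

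**Proposition 1.** *Let $\kappa<\infty$ and $f\in\mathcal F$. Let $h(\cdot)$ be a non-random positive function on $I$, depending on $n$, whose Lipschitz constant tends to zero and which satisfies $\sup_Ih=O(h_{n,1})$. Then $\limsup R_G/\mathrm{MISE}\{h(\cdot)\}\le e^{k\kappa}$.*

### 3.3 A data-driven local bandwidth

Let $H$ be the set of numbers $(1+1/\log n)^{-j}$, $j=0,1,\ldots$, which lie in $[h_{n,0},1]$. Define
$$\hat h(x)=\max\big\{h\in H:\ |\hat f(x;h)-\hat f(x;g)|\le(\log n)^3V(g)^{1/2}\text{ for all }g\in H,\ g\le h\big\}.$$
This is the rule of Lepski et al. (1997), with a deliberately large threshold. It requires no knowledge of $f$.

**Theorem 2.** *Assume Condition A.*

*(a) If $\kappa<\infty$ and $f\in\mathcal F$, then $\mathrm{MISE}(\hat h)\le\{1+o(1)\}R_L$.*

*(b) If the errors are steep and $f\in\mathcal S_\alpha$, there is a constant $A>0$, depending only on $f$ and $K$, such that*
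$$R_G\sim A\,h_{n,2\alpha+1}^{2\alpha+1},\qquad\mathrm{MISE}(\hat h)\sim A\,h_{n,2\alpha}^{2\alpha+1}.$$
*Hence $R_G/\mathrm{MISE}(\hat h)\to e^{(\alpha+1/2)\kappa}$.*

*(c) If $\kappa=\infty$ and $f\in\mathcal S_0$ has finite total variation, then $R_G/\mathrm{MISE}(\hat h)\to\infty$.*

Part (b) compares two exact risks. As $\alpha\uparrow k-1/2$, the limit of their ratio approaches the bound of Theorem 1. The logarithmic threshold costs nothing to first order, because a negligible increase of the bandwidth absorbs it. Butucea and Tsybakov (2008) exploit a similar dominance of the bias in the supersmooth case.

### 3.4 Arbitrary estimators

Let $\mathcal V$ be the set of densities of total variation at most $C_0>0$, and put
$$\mathcal R_G=\inf_{0<h\le1}\sup_{f\in\mathcal V}\mathrm{MISE}(h),\qquad\mathcal R_*=\inf_{\tilde f}\sup_{f\in\mathcal V}E\int_I(\tilde f-f)^2,$$
where the second infimum is over all estimators.

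**Theorem 3.** *Assume Condition A and*
$$|\phi_U'(t)|\le C\phi_U(t/2)\quad\text{for }t\ge1.\tag{1}$$
*There are constants $C_1,C_2>0$ such that, for large $n$,*
$$C_1h_{n,1}\le\mathcal R_G\le C_2h_{n,1},\qquad C_1h_{n,0}\le\mathcal R_*\le\sup_{f\in\mathcal V}\mathrm{MISE}(\hat h)\le C_2\tilde h_n .$$
*If $\beta(t)\to\infty$, these constants can be chosen to depend only on $K$, $I$ and $C_0$. In particular, $\mathcal R_G/\mathcal R_*$ tends to infinity if $\kappa=\infty$. If $\kappa<\infty$, it eventually lies between two multiples of $e^{\kappa/2}$ whose coefficients do not depend on the error distribution.*

For all steep errors satisfying (1), the minimax rate over $\mathcal V$ is therefore $h_{n,0}$, and $\hat h$ attains it.

**Remark 2.** *Fan and Koo (2002) report that linear estimators are suboptimal over Besov balls with $p<2$ for supersmooth errors too. Theorem 3 shows that no gap in rate occurs on $\mathcal V$ for the supersmooth errors considered here. This agrees with Pensky and Sapatinas (2009).*

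## 4 Examples

Suppose that each measurement has a normal error with its own unobserved standard deviation. Then $U=SZ$, with $Z$ standard normal and $S>0$ independent of $Z$.

**Proposition 2.** *Suppose that $\log S$ has a log-concave density, and that $-\log P(S\le s)\sim c|\log s|^a$ as $s\to0$, for some $c>0$ and $a>1$. Then (A1), (A2) and (1) hold, and $\beta(t)\sim ca(\log t)^{a-1}$.*

Laplace, normal and symmetric stable errors satisfy these three conditions by direct calculation. For $k=2$ we obtain the following values. The last column is the limit of $R_G/\mathrm{MISE}(\hat h)$ for $f\in\mathcal S_0$ of finite total variation.

| Error | $\beta(t)$ | Maximal gain | Gain at a jump |
|---|---|---|---|
| Laplace | $\to2$ | $\infty$ | $\infty$ |
| $SZ$, $\log S$ with density $\propto e^{-\lvert y\rvert^a}$, $1<a<2$ | $\sim a(\log t)^{a-1}$ | $\infty$ | $\infty$ |
| $SZ$, $\log S$ normal with variance $\tau^2$ | $\sim\tau^{-2}\log t$ | $e^{2\tau^2}$ | $e^{\tau^2/2}$ |
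| Normal or symmetric stable | a power of $t$ | $1$ | $1$ |

The errors in the last three rows all have infinitely differentiable densities. In the third row, the maximal gain equals the mean of $S^2$ divided by its median. Density 4 of Achilleos and Delaigle (2012) has two kinks and belongs to $\mathcal S_1$ when they are interior to $I$. For this density, lognormal heteroscedasticity gives $\hat h$ the gain $e^{3\tau^2/2}$.

## 5 Conclusions

For errors satisfying Condition A, the asymptotic value of a local bandwidth is governed by the single number $\kappa$. The gain can be unbounded exactly when $-\log\phi_U(t)=o\{(\log t)^2\}$, and otherwise its supremum is $e^{k\kappa}$.

These are limits for a fixed error distribution, and the convergence may be very slow. They do not conflict with the improvements observed for normal errors in samples of a few hundred, and the threshold of $\hat h$ has not been tuned for such samples. We have not treated asymmetric errors.

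## A Proofs

Below, $c$ and $C$ are positive constants which do not depend on $n$, $x$ or $h$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. We put $N(h)=\|b(\cdot,h)\|^2$. The auxiliary Lemmas 3 to 6 are stated and proved at the end, and they rely only on Lemmas 1 and 2.

**Proof of Lemma 1.** The density $f_W$ of $W$ is at most $\|f_U\|_\infty$, and Plancherel's identity gives $\|L_h\|^2\le nV(h)/\pi$. This proves the upper bound.

If $|y|\le h$ and $0\le t\le1/h$, then $\cos(ty)>1/2$. Hence, for $|y|\le h$,
$$L_h(y)=\frac1\pi\int_0^{1/h}\cos(ty)\frac{\phi_K(ht)}{\phi_U(t)}\,dt\ge\frac{\int_{1/\lambda}^1\phi_K(t)\,dt}{2\pi h\,\phi_U\{1/(\lambda h)\}} .$$
As $f_W$ is continuous and positive, $EL_h^2(x-W)\ge c\,nV(\lambda h)$ for $x\in I$. The mean $EL_h(x-W)=K_h*f(x)$ is bounded, whereas $nV(\lambda h)\ge1/(\lambda h)$. The lower bound follows. □

**Proof of Lemma 2.** For $\lambda>1$,
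$$\log\frac{V(h/\lambda)}{V(h)}=\log\lambda+2\int_{1/h}^{\lambda/h}\frac{\beta(t)}t\,dt .$$
This does not depend on $n$, and it implies
$$V(\lambda h)\le\lambda^{-1-2\beta\{1/(\lambda h)\}}V(h),\tag{2}$$
$$\lim_{h\to0}\frac{\log\{V(h/\lambda)/V(h)\}}{\log(1/h)}=\frac{2\log\lambda}{\kappa}\in[0,\infty].\tag{3}$$

We prove (b) first. Let $h\le h_{n,p}$, $u=\log(1/h)$ and $\Delta=\Psi(u)-\Psi(u-\log\lambda)$. Since $\Delta\ge\beta(e^u/\lambda)\log\lambda$, steepness gives $\Delta/\log u\to\infty$. From $V(h)\ge h^p$ and the convexity of $\Psi$,
$$\log n\le(p+1)u+2\Psi(u)\le Cu\Delta .$$
Thus $\log\log n=o(\Delta)$, while $V(\lambda h)\le e^{-2\Delta}V(h)$. This proves (b).

For (a), take $h=h_{n,p+1}\ge h_{n,p}$. By (3), the ratio $V(h/\lambda)/(h/\lambda)^p$ tends to zero if $1<\lambda<e^{\kappa/2}$, and to infinity if $\lambda>e^{\kappa/2}$. This proves the first limit, and the second follows from (b) when $\kappa<\infty$.

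If $\kappa=\infty$, take $h=h_{n,1}$ and $u=\log(1/h)$. Then $\log n=2u+2\Psi(u)=o(u^2)$, so (3) gives $Q(h/\lambda)=h^{1-o(1)}$ for every fixed $\lambda>1$. Hence $\tilde h_n\le h/\lambda$ eventually. □

**Proof of Theorem 1.** *Upper bound.* Let $\kappa<\infty$ and $f\in\mathcal F$. Define $h_n$ by $V(h_n)=N(h_n)$. By Lemma 3(a), $h_{n,0}\le h_n\le h_{n,2k+1}$ for large $n$. Fix $\lambda\in(1,2]$. The global bandwidth $\lambda h_n$, together with (2) and Lemmas 1 and 3, gives
$$R_G\le\{\theta\lambda^{2k}+o(1)\}N(h_n),\tag{4}$$
where $\theta$ is the constant of Lemma 3(b).

Put $\ell=\lambda^{-2}e^{-\kappa/2}h_n$. We show that there is no point at which it pays to go below $\ell$. By (3), $V(\lambda\ell)\ge h_n^{-1-\delta}N(h_n)$ for some $\delta>0$. The function $hV(\lambda h)$ is nonincreasing in $h$, so Lemma 1 gives
$$h\,v(x,h)\ge c\,h_n^{-\delta}N(h_n)\qquad(x\in I,\ h\le\ell).$$
By Lemma 3(c), there is therefore a sequence $\epsilon_n\to0$ such that
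$$|b(x,g)-b(x,h)|^2\le\epsilon_n^2\,v(x,h)\qquad(x\in I,\ h\le g\le\ell).$$
The Cauchy–Schwarz inequality now yields
$$b^2(x,\ell)\le(1+\epsilon_n^2)\{b^2(x,h)+v(x,h)\}\qquad(h\le\ell),\tag{5}$$
$$\bar b^2(x,\ell)\le(1+\epsilon_n^2)M(x,h)\qquad(0<h\le1),\tag{6}$$
where (6) is immediate when $h\ge\ell$. By (6) and Lemma 3,
$$(1+\epsilon_n^2)R_L\ge\int_Ib^2(x,\ell)\,dx\ge\{\theta+o(1)\}(\ell/h_n)^{2k}N(h_n).\tag{7}$$
Dividing (4) by (7) gives $\limsup G_n(f)\le\lambda^{6k}e^{k\kappa}$. Let $\lambda\downarrow1$.

*Lower bound.* Note that $v\le Q$ for large $n$. If $\kappa=\infty$ and $f\in\mathcal S_0$ has finite variation, Lemmas 4(c) and 5 give $G_n(f)\ge c\,h_{n,1}/\tilde h_n$, which tends to infinity by Lemma 2(a).

Let $\kappa<\infty$ and $f\in\mathcal S_\alpha$, and use the notation of Lemma 4. On $I_R$ take the bandwidth $\lambda h_L$. The integrated variance there is at most $CRh_LV(\lambda h_L)=o(h_L^{2\alpha+1})$. Outside $I_R$ apply Lemma 4(d). Letting $n\to\infty$, then $\lambda\downarrow1$ and $R\to\infty$, we get $\limsup R_L/h_L^{2\alpha+1}\le\bar A$. Lemmas 2(a) and 4(c) now give
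$$\liminf G_n(f)\ge(A/\bar A)\,e^{(\alpha+1/2)\kappa}.$$
By Lemma 4(b), the right side tends to $e^{k\kappa}$ as $\alpha\uparrow k-1/2$. □

**Proof of Proposition 1.** Keep $h_n$, $\lambda$ and $\ell$ as above, and put $g(x)=\max\{h(x),\ell\}$. By Lemma 2(a), $\ell\le g\le Ch_n$. In view of (4), (5) and the second inequality of (7), it suffices to prove
$$\int_Ib^2\{x,g(x)\}\,dx\ge\{1-o(1)\}\int_Ib^2(x,\ell)\,dx.\tag{8}$$
We use a standard localisation by sliding windows, and write $b_s=b(\cdot,s)$.

Fix $\eta\in(0,1)$ and cover the range of $g$ by a bounded number of grid points $s_j=e^{j\eta}\ell$, $j\ge0$. Let $s(z)$ be the grid point nearest to $g(z)$ on the log scale. Choose $w\to0$ such that $w/h_n\to\infty$ and $g$ varies by $o(h_n)$ over intervals of length $w$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\|\chi\|=1$, and put $\chi_z(x)=w^{-1/2}\chi\{(x-z)/w\}$.

We have $b_\ell=T_jb_{s_j}$, where $T_j$ is the Fourier multiplier with symbol $m_j(\ell t)$ and
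$$m_j(t)=\{1-\phi_K(t)\}/\{1-\phi_K(e^{j\eta}t)\}.$$
Each $m_j$ is uniformly continuous, with modulus $\omega_j$ say, and takes values in $[0,1]$. Thus $\|\chi_zb_\ell\|\le\|\chi_zb_{s_j}\|+\|(\chi_zT_j-T_j\chi_z)b_{s_j}\|$. Plancherel's identity in $x$ and in $z$ gives
$$\int\|(\chi_zT_j-T_j\chi_z)b_{s_j}\|^2dz\le\frac{N(s_j)}{2\pi}\int|\phi_\chi(r)|^2\omega_j^2(\ell|r|/w)\,dr=o\{N(h_n)\},$$
where $\phi_\chi$ is the Fourier transform of $\chi$.

Let $I'=\{z:[z-w,z+w]\subset I\}$. For $z\in I'$, $|x-z|\le w$ and large $n$, Lemma 3(d) gives $|b\{x,s(z)\}-b\{x,g(x)\}|\le\eta^{1/2}D(x;\ell,Ch_n)$. Taking $s_j=s(z)$ and using Minkowski's inequality,
$$\Big(\int_{I'}\|\chi_zb_\ell\|^2dz\Big)^{1/2}\le\Big(\int_Ib^2\{x,g(x)\}\,dx\Big)^{1/2}+\{C\eta^{1/2}+o(1)\}N(h_n)^{1/2},$$
with $C$ independent of $\eta$.

The square of the left side is at least the integral of $b_\ell^2$ over $I$ with two end intervals of length $2w$ removed. By Lemma 3(b), these intervals contribute $o(\ell^{2k})=o\{N(h_n)\}$. Since $\int_Ib_\ell^2\ge cN(h_n)$, letting $\eta\downarrow0$ proves (8). □

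**Proof of Theorem 2.** (a) Keep $h_n$, $\lambda$ and $\ell$ as above. For $x\in I$, let $h$ minimise $M(x,\cdot)$, so that $M(x,h)\le M(x,1)\le C$. Put $g=\min\{\max(h,\ell),h_n\}$. By (6) and the monotonicity of $\bar b$,
$$\bar b^2(x,g)\le(1+\epsilon_n^2)M(x,h).$$
Lemma 2(b), applied at $\min(\lambda g,h_n)$, gives $Q(\lambda^2g)=o\{V(\lambda g)+N(h_n)\}$. If $h\le h_n$, then $V(\lambda g)\le Cv(x,h)$ by Lemma 1, and otherwise $V(\lambda g)\le N(h_n)$. Hence, uniformly in $x$,
$$Q(\lambda^2g)=o\{M(x,h)+N(h_n)\}.$$

In particular $\lambda^2g\ge h_{n,0}$, so $H$ contains a point $g'\in[\lambda^2g,\lambda^3g]$. By Lemma 3(d),
$$\bar b(x,g')\le\bar b(x,g)+(3\log\lambda)^{1/2}D(x;\ell,\lambda^3h_n).$$
The last function $D$ has squared norm at most $CN(h_n)$. Also $1/n\le N(h_n)\le CR_L$ by (7), and both constants are independent of $\lambda\in(1,2]$. Using $g'$ in Lemma 6 and applying Minkowski's inequality,
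$$\mathrm{MISE}(\hat h)^{1/2}\le\{1+C(\log\lambda)^{1/2}+o(1)\}R_L^{1/2}.$$
Let $\lambda\downarrow1$.

(b) The formula for $R_G$ is Lemma 4(c). By Lemmas 4(d) and 6, the risk on $I\setminus I_R$ is negligible compared with $h_L^{2\alpha+1}$ when $n\to\infty$ and then $R\to\infty$. By Lemma 4(a), the same holds for the integral of $b^2(x,h_L)$ over that set.

For $x\in I_R$, apply Lemma 6 with some $h\in H\cap[\lambda h_L,\lambda^2h_L]$. We have $Q(h)=o(h_L^{2\alpha})$ and $\bar b(x,h)\le Ch_L^\alpha$. In case (ii) of that lemma, $V\{\hat h(x)\}<h_L^{2\alpha}=V(h_L)$, so that $\hat h(x)>h_L$. In both cases, on the event $E_x$,
$$\hat f\{x;\hat h(x)\}-f(x)=b(x,g)+o(h_L^\alpha)\quad\text{for some }g\in[h_L,\lambda^2h_L],$$
uniformly in $x$.

By Lemma 3(d), $|b(x,g)-b(x,h_L)|\le(2\log\lambda)^{1/2}D(x;h_L,\lambda^2h_L)$. By Lemmas 3 and 4(b), the square of this bound has integral at most $C(\log\lambda)^2h_L^{2\alpha+1}$. The set $I_R$ has measure $O(h_L)$, and the complement of $E_x$ contributes $O(n^{-2})$, whereas $h_L^{2\alpha+1}=h_LV(h_L)\ge1/n$. Letting $n\to\infty$, $\lambda\downarrow1$ and $R\to\infty$ gives
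$$\mathrm{MISE}(\hat h)\sim\int_Ib^2(x,h_L)\,dx\sim Ah_L^{2\alpha+1}.$$
The limit of the ratio follows from Lemma 2(a).

(c) Combine Lemmas 2(a), 4(c), 5 and 6. □

**Proof of Theorem 3.** The bound on $\mathrm{MISE}(\hat h)$ follows from Lemmas 5 and 6. For the upper bound on $\mathcal R_G$, use the bandwidth $2h_{n,1}$ in Lemmas 1 and 5. If $\beta(t)\to\infty$, the variance term is $o(h_{n,1})$ by (2).

Let $f_C$ be a Cauchy density of total variation at most $C_0/2$. Its mixture with a small multiple of a uniform density on an interior subinterval of $I$ belongs to $\mathcal V\cap\mathcal S_0$. Lemma 4(c) then gives the lower bound on $\mathcal R_G$, with a constant free of $f_U$ if $\beta(t)\to\infty$.

For $\mathcal R_*$ we use a two-point construction in the style of Fan (1991). We may assume that $0$ is interior to $I$. Let $\psi\not\equiv0$ be a real Schwartz function whose Fourier transform is supported in $1\le|t|\le2$. Put
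$$T=4/h_{n,0},\qquad f_T(x)=f_C(x)+a\psi(Tx).$$
For a small $a>0$, independent of $T\ge1$ and of $f_U$, we have $f_T\in\mathcal V$. Moreover $\int_I(f_T-f_C)^2\sim a^2\|\psi\|^2/T$.

Since $f_C*f_U(x)\ge c/(1+x^2)$, Plancherel's identity and (1) bound the $\chi^2$ divergence between the two laws of $W$ by
$$C\int(1+x^2)\{\psi(T\cdot)*f_U\}^2(x)\,dx\le CT^{-1}\phi_U^2(T/2)\le Cn^{-1}4^{-\beta(1/h_{n,0})}.$$
If this divergence is at most $\gamma/n$, every estimator has risk at least $e^{-\gamma}\int_I(f_T-f_C)^2/16$ at one of the two densities (Tsybakov, 2009, Theorem 2.2). Here $\gamma$ is bounded, and it tends to zero if $\beta(t)\to\infty$. This proves the bound on $\mathcal R_*$. The final assertions follow from Lemma 2. □

**Proof of Proposition 2.** The tail condition gives $E(1/S)<\infty$, so $f_U$ is bounded. We have $\phi_U(t)=E\exp(-t^2S^2/2)$, which yields the rest of (A1), and also $|\phi_U'(t)|\le Ct^{-1}\phi_U(t/2)$.

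If $\log S$ has density $\rho$, then $\phi_U(e^u)=\int\exp\{-e^{2(u+y)}/2\}\rho(y)\,dy$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Psi$ is convex. Finally,
$$e^{-1/2}P(S\le1/t)\le\phi_U(t)\le P\{S\le(\log t)^a/t\}+\exp\{-(\log t)^{2a}/2\}.$$
Thus $\Psi(u)\sim cu^a$, and convexity gives $\Psi'(u)\sim cau^{a-1}$. □

**Lemma 3.** *Let $f\in\mathcal F$.*

*(a) $N$ is continuous, positive and nondecreasing, $N(0+)=0$, and $N(h)/h^{2k}$ is nonincreasing.*

*(b) As $h\to0$, $h^{-k}b(\cdot,h)$ converges in $L^2(J)$ for every closed set $J$ disjoint from the support of $f_1$. Moreover, $\int_Ib^2(x,h)\,dx\sim\theta N(h)$ for some $\theta\in(0,1]$.*

*(c) If $h\le g$, then $\sup_x|b(x,g)-b(x,h)|^2\le N(g)/(\pi h)$.*

*(d) For $g\le h$ put $D^2(x;g,h)=\int_g^h|s\,\partial_sb(x,s)|^2ds/s$. Then $\int D^2(x;g,h)\,dx\le k^2\log(h/g)N(h)$, and*
$$|b(x,s)-b(x,s')|\le|\log(s/s')|^{1/2}D(x;g,h)\qquad(s,s'\in[g,h]).$$

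**Proof of Lemma 3.** Part (a) follows from (A3) and $2\pi N(h)=\int\{1-\phi_K(ht)\}^2|\phi_X(t)|^2dt$.

For (b), the tail bound on $K$ shows that $K_h*f_1$ has norm $O(h^{k+1})$ in $L^2(J)$. By dominated convergence in the Fourier domain, $h^{-k}(K_h*f_2-f_2)\to\mu_{K,k}f_2^{(k)}/k!$ in $L^2(\mathbb R)$. This proves the first claim, and it gives the second with $\theta=1$ if $N(h)/h^{2k}\to\infty$. Otherwise $f\in H^k$ by monotone convergence, and $\theta=\int_I(f^{(k)})^2/\|f^{(k)}\|^2>0$.

In (c), the Fourier transform of the difference vanishes outside $|t|\le1/h$, and its modulus is at most $\{1-\phi_K(gt)\}|\phi_X(t)|$. Apply the Cauchy–Schwarz inequality to the inversion formula.

For (d), condition (A3) implies $|t\phi_K'(t)|\le k\{1-\phi_K(t)\}$, so $\|s\,\partial_sb(\cdot,s)\|^2\le k^2N(s)$. Integrate in $s$ for the first claim, and use the Cauchy–Schwarz inequality for the second. □

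**Lemma 4.** *Let $f\in\mathcal S_\alpha$. Put $d(x)=\min_j|x-x_j|$, $h_G=h_{n,2\alpha+1}$, $h_L=h_{n,2\alpha}$ and $I_R=\{x\in I:d(x)\le Rh_L\}$.*

*(a) $\bar b(x,h)\le Ch^k\{h+d(x)\}^{\alpha-k}$ for $x\in I$ and $h\le1$.*

*(b) As $h\to0$, $\int_Ib^2(x,h)\,dx\sim Ah^{2\alpha+1}$ and $\int_I\bar b^2(x,h)\,dx\sim\bar Ah^{2\alpha+1}$, with $0<A\le\bar A<\infty$. The ratio $A/\bar A$ depends only on $\alpha$ and $K$, and tends to one as $\alpha\uparrow k-1/2$.*

*(c) $R_G\asymp h_G^{2\alpha+1}$. If $\beta(t)\to\infty$, then $R_G\sim Ah_G^{2\alpha+1}$.*

*(d) If the errors are steep, then*
$$\lim_{R\to\infty}\limsup_{n\to\infty}h_L^{-2\alpha-1}\int_{I\setminus I_R}\min_{h\in H}\{\bar b^2(x,h)+Q(h)\}\,dx=0 .$$

**Proof of Lemma 4.** Put $B_a(u)=\int K(y)\{(u-y)_+^a-u_+^a\}\,dy$. Then
$$b(x,h)=\sum_jc_jh^{\alpha_j}B_{\alpha_j}\{(x-x_j)/h\}+O(h^k).$$
Uniformly in $a\in[0,k]$, the function $B_a$ is bounded on $[-1,1]$, and
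$$B_a(u)=\binom ak\mu_{K,k}\,u^{a-k}1_{\{u>0\}}+O(|u|^{a-k-1/2})\qquad(|u|\ge1).\tag{9}$$
Indeed, on $|y|\le|u|/2$ a Taylor expansion of order $k$ leaves a remainder with integral $O\{|u|^{a-k-1}\log(1+|u|)\}$. On $|y|>|u|/2$, the integrand and its Taylor polynomial are both bounded by $C|K(y)||y|^k|u|^{a-k}$, which has integral $O(|u|^{a-k-1})$.

Thus the $j$th term of the bias is at most $Ch^k(h+|x-x_j|)^{\alpha_j-k}$ in absolute value. This bound is nondecreasing in $h$, and (a) follows.

For (b), the same bounds show that three contributions have squared $L^2(I)$ norm $o(h^{2\alpha+1})$, even after taking the envelope: the remainder, the terms with $\alpha_j>\alpha$, and each term outside a fixed neighbourhood of its own $x_j$. Changing variables in what is left gives
$$A=\|B_\alpha\|^2\sum_{j:\alpha_j=\alpha}c_j^2,\qquad\bar A=\|\bar B_\alpha\|^2\sum_{j:\alpha_j=\alpha}c_j^2,$$
where $\bar B_\alpha(u)=\sup_{0<s\le1}s^\alpha|B_\alpha(u/s)|$. We have $A>0$, because convolution with $K$ produces a smooth function and $u_+^\alpha$ is not smooth. By (9), both $\|B_\alpha\|^2$ and $\|\bar B_\alpha\|^2$ equal
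$$\binom\alpha k^2\frac{\mu_{K,k}^2}{2k-2\alpha-1}+O(1),$$
and the first term diverges as $\alpha\uparrow k-1/2$. This proves (b).

For (c), the upper bounds follow by taking $h=\lambda h_G$. For the lower bounds, note that $\int_Ib^2(x,h)\,dx$ is continuous and positive on $(0,1]$, since $K_h*f$ is smooth and $f$ is not. Hence, for $h\ge h_G/\lambda^2$, it is at least $\{A+o(1)\}(h_G/\lambda^2)^{2\alpha+1}$. For $h<h_G/\lambda^2$, Lemma 1 gives $v(x,h)\ge cV(h_G/\lambda)\ge c\,h_G^{2\alpha+1}$. If $\beta(t)\to\infty$, then $V(h_G/\lambda)/h_G^{2\alpha+1}\to\infty$, and we may let $\lambda\downarrow1$.

For (d), choose $\delta\in(0,1)$ with $2k\delta+2\alpha-2k<-1$, and assume $R^\delta\ge4$. Where $d(x)=yh_L$ with $y>R$, take $h\in H\cap[y^\delta h_L,2y^\delta h_L]$. These bandwidths tend to zero uniformly, because $y\le|I|/h_L$. For large $n$, Lemma 2(b) and (2) give
$$Q(h)\le(y^\delta/2)^{-4/\delta}Q(2h_L)\le y^{-2}h_L^{2\alpha}.$$
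By (a), $\bar b^2(x,h)\le Ch_L^{2\alpha}y^{2k\delta+2\alpha-2k}$. Both powers of $y$ are integrable at infinity, which proves (d). □

**Lemma 5.** *There is a constant $C$, depending only on $K$ and $C_0$, such that for all large $n$ and all $f\in\mathcal V$,*
$$\|\bar b(\cdot,h)\|^2\le Ch,\qquad\int_I\min_{h\in H}\{\bar b^2(x,h)+Q(h)\}\,dx\le C\tilde h_n .$$

**Proof of Lemma 5.** With $\bar K(u)=\int_u^\infty|K|$, we have $\bar b(x,h)\le\int\bar K(|x-y|/h)\,|df|(y)$ almost everywhere. Hence $\|\bar b(\cdot,h)\|_\infty\le C$ and $\|\bar b(\cdot,h)\|_1\le Ch$, which gives the first claim.

For the second we integrate over level sets, as in Lepski and Willer (2019). A nonnegative characteristic function with a bounded density is integrable. Therefore $\beta(t)\ge1$ for all $t$ larger than some $t_0\ge1$. Put
$$r(x)=\min_{h\in H}\max\{\bar b(x,h),Q(h)^{1/2}\},\qquad y_0=(2t_0\tilde h_n)^{3/2}.$$
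For $y_0\le y\le1$, take $h\in H\cap[\tilde h_ny^{-2/3},2\tilde h_ny^{-2/3}]$. Then $Q(h)\le y^2$ by (2), so Markov's inequality gives
$$|\{r>y\}|\le|\{\bar b(\cdot,h)>y\}|\le C\tilde h_ny^{-5/3}.$$
The choice $y=1$ also shows that $r\le C$ and $|\{r>1\}|\le C\tilde h_n$. Consequently
$$\int_Ir^2\le|I|y_0^2+C\tilde h_n\int_0^1y^{-2/3}dy+C\tilde h_n\le C\tilde h_n$$
for large $n$. The integrand in the lemma is at most $2r^2$. □

**Lemma 6.** *Put $\Lambda(h)=(\log n)^2V(h)^{1/2}$ and $e(x)=\hat f\{x;\hat h(x)\}-f(x)$. The following hold uniformly in $x$ and over densities with a common upper bound. There is an event $E_x$, of probability $1-O(n^{-4})$, on which every $h\in H$ satisfies one of*

*(i) $\hat h(x)\ge h$ and $|e(x)-b(x,h)|\le(1+\log n)\Lambda(h)$;*

*(ii) $\hat h(x)<h$ and $|e(x)-b\{x,\hat h(x)\}|\le\Lambda\{\hat h(x)\}\le2\bar b(x,h)/(\log n-2)$.*

*Moreover $|e(x)|\le Cn$, and*
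$$Ee^2(x)\le\{1+o(1)\}\min_{h\in H}\{\bar b^2(x,h)+Q(h)\}+O(n^{-2}).$$

**Proof of Lemma 6.** For $h\in H$ we have $nh\ge1$ and $V(h)\le1$, so
$$|L_h|/n\le\{nh\phi_U(1/h)\}^{-1}\le V(h)^{1/2}\le1 .$$
This gives the bound on $|e(x)|$. Let $E_x$ be the event that $|\hat f(x;h)-E\hat f(x;h)|\le\Lambda(h)$ for all $h\in H$. The grid has $O(\log^2n)$ points. By Lemma 1 and Bernstein's inequality, $E_x$ fails with probability $O\{\exp(-c\log^2n)\}$.

On $E_x$, statement (i) follows from the definition of $\hat h(x)$. If $\hat h(x)<h$, the next grid point $h^+\le h$ fails the test against some $g\le\hat h(x)$. Then
$$2\bar b(x,h)\ge|b(x,h^+)-b(x,g)|>(\log n-2)\Lambda(g)\ge(\log n-2)\Lambda\{\hat h(x)\},$$
which gives (ii). In both cases
$$|e(x)|\le\{1+o(1)\}\bar b(x,h)+o\{Q(h)^{1/2}\}.$$
The last claim follows from the Cauchy–Schwarz inequality, since the complement of $E_x$ contributes $O(n^{-2})$. □
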